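\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\vspace{.5cm}\noindent{\bf #1}\par\nopagebreak\smallskip}

\title{About the onset of replica symmetry breaking at the
Almeida-Thouless line of the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We study the Sherrington-Kirkpatrick model \cite{sk} when temperature and
field approach a point of the Almeida-Thouless line \cite{at} with nonzero
field, while the size $N$ grows. We prove that, on the unstable side, the
rescaled overlaps converge to those of one step of replica symmetry breaking,
with Poisson-Dirichlet weights of an explicit parameter, exactly when the
instability is much larger than $N^{-1/3}$. The Hamiltonian is not perturbed,
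and no average over its parameters is taken. The proof combines Guerra's
interpolation \cite{guerra} with the cavity equations at second order.

Absorb the inverse temperature into the field $h>0$, so that the Gibbs
measure $\langle\cdot\rangle$ on $\{\pm1\}^N$ has weights $e^{H(\sigma)}/Z$,
with
$$
H(\sigma)=\frac\beta{\sqrt{2N}}\sum_{i,j}J_{ij}\sigma_i\sigma_j
+h\sum_i\sigma_i
$$
and independent unit Gaussian $J_{ij}$. The overlap of two replicas is
$R_{ab}=N^{-1}\sum_i\sigma^a_i\sigma^b_i$. Let $z$ be a unit Gaussian,
let $\bar q$ be the unique solution of $\bar q=\E\tanh^2Y$ with
$Y=h+\beta\sqrt{\bar q}\,z$, and put
$$
\bar\alpha=\E\ln2\cosh Y+\frac{\beta^2}4(1-\bar q)^2,\qquad
\varepsilon=\beta^2\,\E\cosh^{-4}Y-1 .
$$
The Almeida-Thouless line is $\varepsilon=0$. Toninelli \cite{ton} inserted a
one-step order parameter in Guerra's bound, and obtained
$\lim N^{-1}\E\ln Z<\bar\alpha$ for $\varepsilon>0$. Lopatto \cite{lop} proved
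equality for $\varepsilon\le0$, and Kusuoka and Nakajima \cite{kn} proved that
the overlap has Gaussian fluctuations for $\varepsilon<0$. At a fixed point
below the line, the Parisi measure has connected support \cite{lop2} and
describes the limiting overlaps \cite{al}. These results do not follow the
Gibbs measure as the instability sets in. At the zero field critical point,
the law of $N^{1/3}R_{12}$ was found by Du and Huang \cite{dh}.

Near a point $(\beta_*,h_*)$ of the line, physicists use a cubic replica
theory with two couplings \cite{br}, whose ratio is
\begin{equation}\label{lambda}
\lambda=\frac{2\,\E[\tanh^2Y\cosh^{-4}Y]}{\E\cosh^{-6}Y}
\qquad\mbox{at }(\beta_*,h_*).
\end{equation}
This ratio is expected to be the break point of the emerging order parameter
\cite{gks,hr}, and the transition is expected to be rounded on the scale
$N^{-1/3}$ \cite{asp}. We shall see that $0<\lambda<1$, and we write
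$\theta=1-\lambda$.

Let $(p_j)$ be the points of a Poisson process of intensity
$t^{-1-\lambda}dt$ on $(0,\infty)$, divided by their sum. Give the integers
independent labels with law $(p_j)$, and write $a\sim b$ when $a$ and $b$ have
the same label.

\begin{theorem}
Let $(\beta_N,h_N)$ converge to a point $(\beta_*,h_*)$ of the
Almeida-Thouless line with $h_*>0$. Evaluate $\bar q$, $Y$ and $\varepsilon$ at
$(\beta_N,h_N)$.

(i) Suppose that $N^{1/3}\varepsilon\to+\infty$, and set
$\Delta_N=\varepsilon/(2\lambda\theta\beta_N^4\,\E\cosh^{-6}Y)$. Then, under
$\E\langle\cdot\rangle$,
\begin{equation}\label{result}
\left(\frac{R_{ab}-\bar q}{\Delta_N}\right)_{a<b}\longrightarrow
\big(1_{\{a\sim b\}}-\theta\big)_{a<b}
\end{equation}
in finite dimensional distributions and in all joint moments.

(ii) If $N^{1/3}\varepsilon$ is bounded, then $N^{1/3}(R_{12}-\bar q)$ is tight
and each of its limit laws has a bounded density. Hence, for $\varepsilon>0$,
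the hypothesis of (i) is necessary for (\ref{result}).
\end{theorem}

In case (i), it follows by taking moments that
$\langle1_{\{R_{12}>\bar q\}}\rangle$ converges in law to $\sum_jp_j^2$. There
is no conflict with \cite{lop2}, since the theorem only says that
intermediate overlaps lose their mass as the line is approached.

The difficulty is that symmetry breaking changes $\E\ln Z$ by an amount of order
$N\varepsilon^3$. This may diverge arbitrarily slowly, whereas $\ln Z$
fluctuates on the scale $\sqrt N$. We first write cavity equations for
replicas which share some noisy observations. They bound the variance of the
overlap from above, and therefore $\E\ln Z$ from below. A version of Guerra's
bound matches this estimate and confines the overlap to an interval. The
cavity equations then force the overlap to the ends of the interval. This
argument needs $N\varepsilon^3\gg\ln N$, and a comparison between different
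sizes removes the logarithm.

The cavity interpolation and the bounds for coupled replicas follow Talagrand
\cite{tal}; coupled replicas were studied heuristically in \cite{fpv}. The use
of observations to select a pure state comes from Montanari \cite{mon}, and
the computation of the free energy by increments from \cite{ass}.

\head{Preliminaries}

We need slightly nonuniform fields. A {\em system} is given by $v>0$ and fields
$h_1,\dots,h_N$. We put
$$
Y_i=h_i+\sqrt v\,z,\qquad T_i=\tanh Y_i,\qquad q_i=\E T_i^2,\qquad
V=v\sum_iq_i,
$$
and take $\beta^2=Nv^2/V$. We give $\mathbb R^N$ the scalar product
$(\sigma,\sigma')=vV^{-1}\sum_i\sigma_i\sigma_i'$, and set
$$
\phi_{ab}=(\sigma^a,\sigma^b)-1\quad(a\ne b),\qquad \phi_{aa}=0 .
$$
The covariance of $H$ is $\frac V2(\sigma,\sigma')^2$. The model of the theorem
is the {\em homogeneous} system with $v=\beta^2\bar q$, and there
$\phi_{ab}=R_{ab}/\bar q-1$.

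All asymptotic statements refer to an arbitrary sequence of systems with
$$
N\to\infty,\qquad v\to\beta_*^2\bar q(\beta_*,h_*),\qquad
\max_i|h_i-h_*|\to0 .
$$
Since the sequence is arbitrary, the $O$ estimates hold uniformly for large
systems with parameters near these limits.

Draw independent uniform sites $i_1,i_2,\dots$. The {\em observations} of a
configuration $\sigma$ are independent signs $\eta_l$ with means
$\sigma_{i_l}/2$. Given $0\le k\le k'$, we arrange replicas in groups and
subgroups, all with the same disorder and the same sites. Each group receives
the first $k$ observations of its own Gibbs sample. Each of its subgroups
extends them independently to $k'$ observations, according to their
conditional law. The members of a subgroup are independent samples of the
Gibbs measure conditioned on these $k'$ observations. We denote the total
expectation by $\nu$, and its norms by $\|\cdot\|_p$.

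Replicas in different groups are ordinary replicas, and the labels
$1,2,\dots$ always refer to different groups. When $k=k'$, we ignore subgroups
and speak of {\em level} $k$.

\begin{lemma}\label{conc}
We have $0<\lambda<1$. If $k'=o(N)$ and $\delta>0$, then
$\nu(|\phi_{ab}|>\delta)$ is exponentially small in $N$.
\end{lemma}

\begin{proof}
Consider first the model at $(\beta_*,h_*)$. Let
$dX_s=\tanh X_s\,ds+dB_s$, with $X_0=Y$. On the line
$\beta^2(1-\bar q)>1$, so Theorem 1.1, Proposition 5.3 and formula (18) of
\cite{lop} give $N^{-1}\E\ln Z\to\bar\alpha$ and
\begin{equation}\label{lopatto}
\frac d{ds}\E\tanh^2X_s=\E\cosh^{-4}X_s\le\beta^{-2}e^{-s/2},
\qquad0\le s\le\beta^2(1-\bar q).
\end{equation}
There is equality at $s=0$, where by It\^o's formula the derivative of
$\E\cosh^{-4}X_s$ is $-2(1-\lambda)\E\cosh^{-6}Y$. Thus $\lambda<1$, and
$\lambda>0$ is clear.

Let $Z(u)$ be the partition function of two replicas with $R_{12}=u$. The
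Guerra-Talagrand bound (\cite{tal}; see also \cite[(2.38)]{kn}) states that
$N^{-1}\E\ln Z(u)\le2\bar\alpha+\Psi(t,u)$ for every real $t$, where
\begin{align*}
\Psi(t,u)={}&2\,\E\ln\E_B\left[\frac{\cosh t\cosh Y_1'\cosh Y_2'
+\sinh t\sinh Y_1'\sinh Y_2'}{\cosh Y_1\cosh Y_2}\right]^{1/2}\\
&-\beta^2(|u|-\bar q)_+-tu .
\end{align*}
Here $Y_1,Y_2$ are jointly Gaussian copies of $Y$ with covariance
$\beta^2\sgn(u)\min(|u|,\bar q)$, $B$ is an independent centered Gaussian of
variance $\beta^2(|u|-\bar q)_+$, $Y_1'=Y_1+B$ and $Y_2'=Y_2+\sgn(u)B$.

For $u<-\bar q$ we have $Y_1+Y_2=2h\ne0$, and the Cauchy-Schwarz inequality gives
$\Psi(0,u)<0$. For $u\ge-\bar q$ we have $\Psi(0,u)=0$ and
$\partial_t\Psi(0,u)=G(u)-u$, with $G$ as follows. For $u>\bar q$,
$G(u)=\E\tanh^2X_{\beta^2(u-\bar q)}<u$ by (\ref{lopatto}). For
$|u|\le\bar q$, $G(u)=\E\tanh Y_1\tanh Y_2$, so that $G(\bar q)=\bar q$ and
$G'(u)=\beta^2\E\cosh^{-2}Y_1\cosh^{-2}Y_2<1$ in the interior. Therefore
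$\inf_t\Psi(t,u)<0$ for $u\ne\bar q$, uniformly on compact sets by upper
semicontinuity. Gaussian concentration proves the claim for ordinary replicas
at $(\beta_*,h_*)$.

Passing to our systems changes $H$ uniformly by $o(N)$, outside an
exponentially unlikely event. The observations multiply the law of a pair by
at most $3^{k'}$. Neither affects the conclusion.
\end{proof}

We shall use sums over ``zero replicas'', with the following exact meaning.
Take $n_1$ groups, each with $n_2$ subgroups of $n_3$ members. Consider an
expression in finitely many replica indices, some fixed and the others summed
over all $n=n_1n_2n_3$ replicas. By symmetry, its expectation is a polynomial
in the large integers $n_1,n_2,n_3$. We {\em define} $\nu$ of the expression as
the value of this polynomial at $(0,1,1)$. For instance,
$$
\nu\Big(F(\phi_{12})\sum_c\phi_{1c}\Big)
=\nu\big(F(\phi_{12})(\phi_{12}-2\phi_{13})\big).
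$$
Identities valid for all large integers remain valid, with $n=0$. Also,
$\nu$ of an expression is a fixed finite linear combination of ordinary
expectations of its summands, so it can be estimated term by term.

This convention describes derivatives. Let $L_s$ be the likelihood of the
observations of a subgroup $s$, let $Z_s=\sum_\sigma L_se^H$, and define $Z_g$
likewise for a group $g$. A finite family of replicas and observations has
probability
$$
\prod_g\frac{Z_g}Z\prod_{s\subset g}\frac{Z_s}{Z_g}
\prod_{a\in s}\frac{L_s(\sigma^a)e^{H(\sigma^a)}}{Z_s}.
$$
A variation $\delta H$ therefore inserts the factor
$\sum_c\delta H(\sigma^c)$ in expectations. Suppose that the covariance of a
Gaussian Hamiltonian has $t$-derivative $W_{ab}$ at $(\sigma^a,\sigma^b)$, up to
an additive constant, and is constant on the diagonal. Integration by parts
then gives
\begin{equation}\label{deriv}
\frac d{dt}\nu_t(F)=\nu_t(FW),\qquad W=\sum_{a<b}W_{ab}.
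\end{equation}

\head{The cavity equations}

For symmetric arrays, write $A\cdot B=\sum_{a<b}A_{ab}B_{ab}$ and
$|A|^2=A\cdot A$. The gradient $\nabla=(\partial_{ab})$ refers to this product,
and $(\phi^2)_{ab}$ is an entry of the matrix square. Put
$$
r_a=\sum_b\phi_{ab},\qquad r=\sum_ar_a,\qquad d_a=\sum_b\phi_{ab}^2,
\qquad D=\sum_ad_a .
$$
Let $\zeta^i_{ab}=v(\epsilon_a\epsilon_b-q_i)$ for $a\ne b$, where given $Y_i$
the signs $\epsilon_a$ are independent with mean $T_i$. Define
$$
S_i(\phi)=-\frac{vq_i}2|\phi|^2+\frac12\E(\zeta^i\cdot\phi)^2
+\frac16\E(\zeta^i\cdot\phi)^3,
$$
and let $S_i^{(2)}$ be its quadratic part. With
$\dot\epsilon_a=\epsilon_a-T_i$, we have
$$
v^{-1}\zeta^i\cdot\phi=\sum_{a<b}\phi_{ab}\dot\epsilon_a\dot\epsilon_b
+T_i\sum_ar_a\dot\epsilon_a+\frac12(T_i^2-q_i)r .
$$
Consequently
\begin{equation}\label{action}
S_i=\frac{\rho_i}4D+\frac{\kappa_i}2\sum_ar_a^2+\frac{\kappa_i'}8r^2
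+\frac16\mathcal C_i+\sum_ar_aB^i_a,
\end{equation}
where the $B^i_a$ are quadratic expressions,
$\mathcal C_i=w_i\tr\phi^3+w_i'\sum_{a,b}\phi_{ab}^3$, and
\begin{gather*}
\rho_i=v^2\E(1-T_i^2)^2-vq_i,\qquad \kappa_i=v^2\E T_i^2(1-T_i^2),\qquad
\kappa_i'=v^2{\rm Var}\,T_i^2,\\
w_i=v^3\E(1-T_i^2)^3,\qquad w_i'=2v^3\E T_i^2(1-T_i^2)^2 .
\end{gather*}
Dropping the index $i$ means summing over sites. Thus $\rho=o(N)$, $\kappa$ and
$w$ are of order $N$, and $\lambda_N=w'/w\to\lambda$. In a homogeneous system,
$\rho=V\varepsilon$. The error of the replica symmetric formula is
$$
\mathcal E=\sum_i\E\ln2\cosh Y_i+\frac V4\Big(\frac{Nv}V-1\Big)^2-\E\ln Z,
$$
which is $N\bar\alpha-\E\ln Z$ in the homogeneous case.

A {\em scale} is a bounded sequence $x$ such that
$$
N^{-1/3}+|\rho|/N+\sqrt{k'/N}=O(x).
$$
Let $F$ be a smooth function of finitely many overlaps, and let $\omega$ be $x$
plus the largest of their moduli. We say that $F$ has {\em degree} $d$ if its
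derivatives of each order $j\ge0$ are $O(x^{-j}\omega^d)$. Homogeneous
polynomials of degree $d$ are examples. Errors are measured by
$$
\Omega_d=x^d+\max_{a\ne b}\nu(|\phi_{ab}|^d).
$$
We often use $1/N=O(x^3)$ and $x\Omega_d=O(\Omega_{d+1})$.

\begin{lemma}\label{cavity}
Add an unobserved site $0$ to a system. Mark the new system by $+$, and use its
own overlaps under $\nu^+$. Write $\zeta=\zeta^0$, the signs $\epsilon_a$ being
the new spins. If $F$ has degree $d$, then
\begin{align}
\nu^+(F)&=\nu\big(F+FS_0+V^{-1}\nabla F\cdot\nabla S_0^{(2)}\big)
+O(\Omega_{d+4}),\label{c1}\\
\nu^+\big(F(\zeta-vq_0\phi)_{ab}\big)&=\nu\big(F\partial_{ab}S_0
+V^{-1}\E[\zeta_{ab}\,\zeta\cdot\nabla F]\big)+O(\Omega_{d+3}).\label{c2}
\end{align}
Without observations,
\begin{equation}\label{c3}
\mathcal E^+-\mathcal E=-\nu(S_0/n)+O(\Omega_4+1/N),
\end{equation}
where the polynomial is divided by $n$ before setting $n=0$.
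\end{lemma}

\begin{proof}
We have $V^+=V+vq_0$ and $\phi^+=\phi+(\zeta-vq_0\phi)/V^+$. Interpolate
linearly in covariance between $H+Y_0\epsilon$ at $t=0$ and $H^+$ at $t=1$. Then
(\ref{deriv}) holds with
$W_{ab}=\frac12(V^+(\phi^+_{ab})^2-V\phi_{ab}^2)$, that is,
$$
W=\zeta\cdot\phi-\frac{vq_0}2|\phi|^2+\frac{|\zeta-vq_0\phi|^2}{2V^+}.
$$
The $W_{ab}$ are bounded. Hence expectations of a nonnegative function at
different $t$ are comparable, and so are the $\Omega_j$ of the two systems.
Since $W_{ab}=O(\omega)$, each $t$-derivative gains one degree. At $t=0$ the new
spins are independent of the old ones. Averaging over them, and using
$\E\zeta=0$, we get
\begin{align*}
\E(W+W^2/2+W^3/6)&=S_0+\E|\zeta|^2/(2V^+)+O(\omega^4),\\
\E(\zeta-vq_0\phi)(1+W+W^2/2)&=\nabla S_0+O(\omega^3).
\end{align*}
The term $\E|\zeta|^2$ is a multiple of $n(n-1)$, and drops out at $n=0$. Finally,
$$
F(\phi^+)=F(\phi)+V^{-1}\nabla F\cdot(\zeta-vq_0\phi)+O(\omega^{d+4}),
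$$
and $V^{-1}\nabla F=O(\omega^{d+2})$. Taylor's formula in $t$, to third and to
second order, gives (\ref{c1}) and (\ref{c2}).

For the free energy, the diagonal part of the interpolation is exactly the
increment of $\frac V4(Nv/V-1)^2$. Thus
$\mathcal E^+-\mathcal E=\frac12\int_0^1\nu_t(W_{12})dt$. Expand in $t$ and use
$\frac12\nu_0(W_{12}W^{j-1})=-\nu_0(W^j/n)$. This gives (\ref{c3}), in which
$\E|\zeta|^2$ contributes $O(1/N)$.
\end{proof}

If an isolated spin in the field $Y_i$ is observed, then $\zeta^i_{ab}$ is no
longer centered. Its mean is $v$ times the increase in the mean square
magnetization due to the observations of $i$ shared by $a$ and $b$. Let
$\Gamma_{ab}$ be the sum of these means over the sites. It vanishes between
different groups. We call its value $\Gamma(k)$ between different subgroups of a
group, and $\Gamma(k')$ inside a subgroup. Its row sums vanish, since
$n_2=n_3=1$. Moreover $0\le\Gamma(k)\le vk$. If $1\le k=o(N)$, most drawn sites
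are drawn once, so that in every $L^p$
\begin{equation}\label{source}
\Gamma(k)/k\to\gamma_*=\lim v\,\E\frac{(1-T_1^2)^2}{4-T_1^2}>0 .
\end{equation}

For a symmetric array $X$, put $X_a=\sum_{b\ne a}X_{ab}$ and define
\begin{gather*}
(PX)_{ab}=X_{ab}+\frac12\Big(X_a+X_b+\sum_cX_c\Big),\\
Q_{ab}=(\phi^2)_{ab}+\lambda_N\phi_{ab}^2-\frac{1-\lambda_N}2(d_a+d_b+D).
\end{gather*}
At $n=0$, the operator $P$ annihilates all arrays of the form $f_a+f_b$, and its
diagonal entries equal $3$.

\begin{lemma}\label{equations}
If $F$ has degree $d$, then for $a\ne b$
\begin{gather}
\nu(Fr_a)=O(\Omega_{d+2}),\label{L}\\
\nu\big(F[\rho\phi_{ab}+wQ_{ab}+\Gamma_{ab}]+(P\nabla F)_{ab}\big)
=O(N\Omega_{d+3}).\label{Q}
\end{gather}
Without observations, for all $a,b$,
\begin{equation}\label{LL}
\nu(Fr_ar_b)=c_{ab}\,\nu(F)/N+O(\Omega_{d+4}),
\end{equation}
where $c_{ab}$ is bounded, is independent of $F$, and depends on $a,b$ only
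through whether $a=b$.
\end{lemma}

\begin{proof}
Condition on the drawn sites. Apply (\ref{c2}) with each unobserved site as the
added one, and use (\ref{c1}) to express the right side in the full system,
at a cost $O(\Omega_{d+3})$. For an observed site $i$, the same interpolation
at order zero gives $\nu(F)$ times the mean of $\zeta^i_{ab}$, with error
$O(\Omega_{d+1})$. The right side of (\ref{c2}) is of this order too, and there are
$O(Nx^2)$ observed sites. In the full system
$\sum_i(\zeta^i-vq_i\phi)=0$. Summing over $i$, we obtain
\begin{equation}\label{SD}
\nu\big(F[\partial_{ab}S+\Gamma_{ab}]+(\Sigma\nabla F)_{ab}\big)
=O(N\Omega_{d+3}),\qquad\Sigma=I+V^{-1}\nabla^2S^{(2)} .
\end{equation}

The linear part of $\partial_{ab}S$ is
$\rho\phi_{ab}+\kappa(r_a+r_b)+\kappa'r/2$. Its sum over $b\ne a$ is
$(\rho-2\kappa)r_a+(\kappa-\kappa'/2)r$, and a further sum over $a$ gives
$(\rho-2\kappa)r$. We can therefore solve for $r_a$:
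\begin{equation}\label{solve}
\nu(Fr_a)=\nu(F\mathcal Q_a)+N^{-1}\nu(\mathcal D_aF)+O(\Omega_{d+3}).
\end{equation}
Here $\mathcal Q_a$ is a quadratic expression and $\mathcal D_a$ is a first order
derivation. Both have bounded constant coefficients and are equivariant
under permutations. This implies (\ref{L}). Now apply (\ref{solve}) to $Fr_b$.
By (\ref{L}), the terms which still contain $r_b$ are $O(\Omega_{d+4})$, and
(\ref{LL}) follows with $c_{ab}=\mathcal D_ar_b$.

Finally, apply $P$ to (\ref{SD}). We have $P\Gamma=\Gamma$ and
$P\Sigma=(1+\rho/V)P$. The terms in which a row sum of (\ref{action}) has been
differentiated are annihilated. Also,
$\sum_{b\ne a}(\phi^2)_{ab}=\sum_c\phi_{ac}r_c-d_a$. Hence $P\nabla S$ equals
$\rho\phi+wQ$, up to row sums multiplied by $O(|\rho|)$ or by linear
expressions with coefficients $O(N)$. These are absorbed in the error by
(\ref{L}), and so is $(\rho/V)P\nabla F$, since $\rho/V=O(x)$.
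\end{proof}

Equation (\ref{L}) is a form of the first Ghirlanda-Guerra identity \cite{gg},
accurate on the scale of the fluctuations.

\head{The size of the fluctuations}

Fix an even $p\ge4$. Let $\mu=\langle\sigma\rangle$ and $\dot\sigma=\sigma-\mu$.
At level $k$, let $\mu^g$ be the conditional mean of a member of the group $g$,
and put
$$
\chi_{gg'}=(\mu^g,\mu^{g'})-1,\qquad u_g=\chi_{gg},\qquad
x_k=\|\phi_{12}\|_p+\|(\dot\sigma^a,\dot\sigma^b)\|_p,
$$
where $a\ne b$ belong to one group. By Jensen's inequality, $x_k$ is comparable
to $\|\phi_{12}\|_p+\|\phi_{ab}\|_p$. We call the level {\em pure} at scale $x$
if $\|\phi_{cd}-\chi_{gg'}\|_p=o(x)$ for all distinct $c\in g$ and $d\in g'$, the
case $g=g'$ included.

\begin{lemma}\label{pure}
The sequence $x_k$ is nondecreasing. Suppose that $x\to0$ is a scale for level
$2K$, that $Kx\to\infty$, and that $x_{2K}=O(x)$. Then some level
$k\in[K,2K)$ is pure at scale $x$.
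\end{lemma}

\begin{proof}
Let $[\cdot]_k$ be the expectation of a single sample given the disorder and
its first $k$ observations, with their sites. The tensors
$A^j_k=[\dot\sigma^{\otimes j}]_k$ are martingales, and $\|A^j_k\|^2$ is the
conditional mean of $(\dot\sigma^a,\dot\sigma^b)^j$. The case $j=p$ proves
monotonicity. Regression on the next observation gives
$$
\big[\|A^j_{k+1}\|^2-\|A^j_k\|^2\big]_k\ge
\frac1{4N}\sum_i\|{\rm Cov}_k(\dot\sigma^{\otimes j},\sigma_i)\|^2
\ge c\,\big\|[\dot\sigma^{\otimes j}\otimes(\dot\sigma-A^1_k)]_k\big\|^2 .
$$
Let $B_k=[(\dot\sigma-A^1_k)^{\otimes p}]_k$ and
$s_k=\max_{l\le k}\|A^1_l\|^2$. Expand the first $p-1$ factors of $B_k$, and sum
by parts, using that $s_k$ is adapted and nondecreasing:
\begin{align*}
\sum_{k<2K}\E\|B_k\|^2
&\le C\sum_{j=1}^{p-1}\sum_{k<2K}
\E\,s_k^{p-1-j}\big(\|A^j_{k+1}\|^2-\|A^j_k\|^2\big)\\
&\le C\sum_{j=1}^{p-1}\E\,s_{2K}^{p-1-j}\|A^j_{2K}\|^2\le Cx_{2K}^{p-1}.
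\end{align*}
The last step uses the inequalities of H\"older and Doob. Hence some
$k\in[K,2K)$ has $\E\|B_k\|^2=O(x^{p-1}/K)=o(x^p)$.

At this level, take $a\ne b$ in a group $g$, and put $f_c=\phi_{ac}-\phi_{bc}$ for
$c\ne a,b$. For $c,d\notin\{a,b\}$, let $y=\sigma^c-\sigma^d$, and let $y'$ be an
independent copy of $y$ given the disorder and all observations. The
Cauchy-Schwarz inequality for tensors gives
$$
\nu\big((\sigma^a-\mu^g,y)^p\big)\le
\big(\E\|B_k\|^2\big)^{1/2}\,\nu\big((y,y')^p\big)^{1/2}=o(x^p).
$$
The same holds for $b$, so $\|f_c-f_d\|_p=o(x)$. Now
$r_a-r_b=\sum_{d\ne a,b}f_d$ is a sum of total weight $-2$. Thus (\ref{L}) with
$F=f_c^{p-1}$ yields $\nu(f_c^p)=o(x^p)+O(\Omega_{p+1})$. By Lemma \ref{conc},
\begin{equation}\label{tail}
\Omega_{p+1}=o(\Omega_p)=o(x^p).
\end{equation}
So an overlap changes by $o(x)$ in $L^p$ when a replica is replaced by a new
member of its group. Replace both replicas, and average over the new ones.
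\end{proof}

At a pure level we may substitute $\chi$ for $\phi$ in polynomial expressions of
degree $d\le p$, with error $o(x^d)$. Each group counts for one replica. Hence
$r_a,d_a,D$ become the corresponding sums $r_g,d_g,D$ over distinct groups,
and $Q_{ab}$ keeps its form between distinct groups. For $a,b$ in the same
group $g$, the remaining members have total weight $-1$. Then $(\phi^2)_{ab}$
becomes $d_g-u_g^2$, and
\begin{equation}\label{inside}
Q_{ab}\quad\mbox{becomes}\quad\lambda d_g-\theta u_g^2-\theta D/2 .
\end{equation}

\begin{lemma}\label{size}
For every $p$, uniformly in the level $k$,
$$
\max_{a\ne b}\|\phi_{ab}\|_p=O\big(N^{-1/3}+|\rho|/N+\sqrt{k/N}\big).
$$
\end{lemma}

\begin{proof}
Choose $K$ maximizing $Nx_K^2/K$ among the integers
$K\ge N(N^{-1/3}+|\rho|/N)^2$. By monotonicity, it suffices to show that the
maximum is bounded. Suppose that it diverges along a subsequence, and put
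$x=x_K$. Then
$$
N^{-1/3}+|\rho|/N+\sqrt{K/N}=o(x),\qquad Kx\to\infty,\qquad x_{2K}\le\sqrt2\,x .
$$
In particular $K=o(N)$, and $x\to0$ by Lemma \ref{conc}. Take a pure level
$k\in[K,2K)$, and write $\approx$ for equality up to $o(x^p)$. By (\ref{tail})
and Lemma \ref{equations}, $\nu(Fr_a)\approx0$ for $F$ of degree $p-1$, and
$\nu(FQ_{ab})\approx0$ for $F$ of degree $p-2$.

First take $F=u_1^{p-2}$, and put
$$
X=\nu(F\chi_{12}^2),\qquad X'=\nu(F\chi_{23}^2),\qquad U_g=\nu(Fu_g^2).
$$
Then $\nu(Fd_1)=-X$, $\nu(Fd_2)=X-2X'$ and $\nu(FD)=2X'-2X$. Using
(\ref{inside}) in the groups $1$ and $2$, we find
$$
(1-2\lambda)X\approx\theta(U_1+X'),\qquad X\approx(1+\lambda)X'+\theta U_2 .
$$
Eliminating $X$ gives
$$
\theta\big(U_1-(1-2\lambda)U_2\big)+2\lambda^2X'\approx0 .
$$
Since $X'\ge0$, $0\le U_2\le U_1$ and $0<\lambda<1$, it follows that
$\|u_1\|_p=o(x)$.

Now (\ref{inside}) gives $\lambda\nu(Fd_g)\approx\theta\nu(FD)/2$ for every $g$
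and every homogeneous polynomial $F$ of degree $p-2$. The sum over $g$ has
total weight zero, so $\nu(FD)\approx0$. Therefore $\nu(Fd_g)\approx0$ as well.

Let $\mathsf a,\mathsf b,\mathsf c$ be the values of
$\frac12\|\mu^g-\mu^{g'}\|^2$ for the pairs $12,13,23$. They equal
$-\chi_{gg'}+o(x)$ in $L^p$. The equations for $r_1$, $d_1$ and $Q_{12}$ read
\begin{equation}\label{three}
\nu(\mathsf a^p)\approx2\nu(\mathsf a^{p-1}\mathsf b)
\approx2\nu(\mathsf a^{p-2}\mathsf b^2),\qquad
\lambda\nu(\mathsf a^p)\approx2\nu(\mathsf a^{p-2}\mathsf{bc}).
\end{equation}
By the symmetry between $\mathsf a$ and $\mathsf b$,
$$
0\approx\nu\big(\mathsf{ab}(\mathsf a^{p-3}-\mathsf b^{p-3})
(\mathsf a-\mathsf b)\big)
\ge\nu\big(\mathsf a^{p-3}\mathsf b(\mathsf a-\mathsf b)^2\big).
$$
Thus $\nu(\mathsf a^{p-2}(\mathsf a-\mathsf b)^2
1_{\{\mathsf b\ge\mathsf a/4\}})\approx0$, and likewise with $\mathsf c$. The
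triangle inequality gives $\max(\mathsf b,\mathsf c)\ge\mathsf a/4$. By the
Cauchy-Schwarz inequality on each of these two events, and then by (\ref{three}),
$$
0\approx\nu\big(\mathsf a^{p-2}(\mathsf a-\mathsf b)(\mathsf a-\mathsf c)\big)
\approx\frac\lambda2\nu(\mathsf a^p).
$$
Both $u_1$ and $\chi_{12}$ are therefore $o(x)$ in $L^p$. This contradicts
$x_k\ge x$.
\end{proof}

From now on, $\Omega_d=O(x^d)$ for every scale $x$. We can already prove part (ii)
of the theorem. Take $x=N^{-1/3}$ and no observations. Tightness follows from
Lemma \ref{size}. For $f$ bounded with smooth compactly supported derivative,
(\ref{Q}) with $F=f(\phi_{12}/x)$ gives
$$
3\,|\nu(f'(\phi_{12}/x))|\le C\|f\|_\infty+o(1).
$$
Choosing $f(-\infty)=0$, we have $\|f\|_\infty\le\int|f'|$. So every limit law
has a bounded density.

\head{The free energy and the range of the overlap}

Consider now homogeneous systems with $\varepsilon>0$, and put
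$$
x=\frac\rho{2\lambda\theta w}=\frac{\Delta_N}{\bar q}.
$$
Suppose that $Nx^3\to\infty$. At a pure level $k=O(Nx^2)$, equations (\ref{Q})
and (\ref{inside}) with $F=1$ give
\begin{equation}\label{variance}
\lambda\,\nu(\phi_{12}^2)=\lambda^2\theta x^2
-\theta\,\nu\big((u_1-\lambda x)^2\big)+\E\Gamma(k)/w+o(x^2).
\end{equation}
Lemma \ref{pure} provides a pure level with $1/x\ll k\ll Nx^2$. Hence
\begin{equation}\label{upper}
\nu(\phi_{12}^2)\le(\lambda\theta+o(1))x^2 .
\end{equation}

Until the last section, we make the stronger assumption
\begin{equation}\label{log}
Nx^3/\ln N\to\infty .
\end{equation}
Let $\mathcal E_M$ and $\nu_M$ refer to $M\le N$ sites with the same $v$ and $h$,
without observations. A scale for this system is $x+M^{-1/3}$. By (\ref{c3}),
(\ref{action}), (\ref{L}) and (\ref{LL}),
\begin{align*}
\mathcal E_{M+1}-\mathcal E_M
&=\frac{\rho_1}4\nu_M(\phi_{12}^2)+\frac{w_1}6\nu_M(\phi_{12}Q_{12})
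+O(x^4+1/M)\\
&=\frac{\rho_1}{12}\nu_M(\phi_{12}^2)+O(x^4+1/M).
\end{align*}
In the first line we used $\nu_M(\phi_{12}d_1)=-\nu_M(r_1d_1)$ and
$\nu_M(\phi_{12}D)=-\nu_M(r_1D)$. The second line is (\ref{Q}) with
$F=\phi_{12}$. Sum over $M$, using (\ref{upper}) when $Mx^3$ is large and Lemma
\ref{size} otherwise; bounded sizes contribute $O(1)$. In view of (\ref{log}),
\begin{equation}\label{lower}
\E\ln Z\ge N\bar\alpha-\frac{\lambda^2\theta^2}6wx^3-o(Nx^3).
\end{equation}

\begin{lemma}\label{range}
Assume (\ref{log}). For every compact set $\mathcal B$ disjoint from
$[-\theta,\lambda]$, there is $c>0$ such that
$\langle1_{\{\phi_{12}/x\in\mathcal B\}}\rangle\le e^{-cNx^3}$ with probability
tending to one.
\end{lemma}

\begin{proof}
We interpolate $Z$ and the constrained partition functions inside a single
logarithm, so that their common fluctuations cancel. Write $q=\bar q$, and take
$L\ge2$ with $\mathcal B\subset[1-L,L]$.

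A {\em trial structure} consists of an integer $\ell\in\{1,2\}$, numbers
$0<m_1<m_2<1$, and symmetric $\ell\times\ell$ matrices $A_0\le A_1\le A_2$ with
constant diagonals. Here $A_0=-L\mathbf J$, where $\mathbf J$ has all entries one.
When $\ell=2$, it also includes a number $y$. Its partition function is $Z$ if
$\ell=1$, and that of two replicas with $\phi_{12}=xy$ if $\ell=2$.

Let $U_l=\mathbf J+xA_l$, and let $R$ have diagonal entries $1/q$ and
off-diagonal entries $1+xy$. Put $\vartheta=(R-U_2)_{12}$, omitting the terms
in $\vartheta$ if $\ell=1$. With Frobenius norms, define $\psi$ by
\begin{align*}
\ell\,\psi(Y)={}&\frac1{m_1}\ln\E_1\Big(\E_2\Big[\sum_{\epsilon\in\{\pm1\}^\ell}
e^{\sum_a\epsilon_a(Y+z_{1,a}+z_{2,a})+v\vartheta\epsilon_1\epsilon_2}
\Big]^{m_2}\Big)^{m_1/m_2}\\
&+\frac{vq}4\Big(\|R-U_2\|^2-\sum_{l=1}^2m_l(\|U_l\|^2-\|U_{l-1}\|^2)\Big)
-vq\vartheta(1+xy),
\end{align*}
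where $\E_l$ averages the centered Gaussian vector $z_l$ of covariance
$vx(A_l-A_{l-1})$.

Consider $O(N)$ structures indexed by $j$, with bounded entries and with
$m_1,m_2$ in a fixed finite set. We claim that, for any constants $b_j$,
\begin{equation}\label{joint}
\E\ln\sum_je^{b_j}Z_j^{1/\ell_j}\le
\E\max_j\Big(b_j+\sum_{i=1}^N\psi_j(Y^0_i)\Big)+O(\ln N),
\end{equation}
where the $Y_i^0$ are independent copies of $Y^0=h+\sqrt{v(1-Lx)}\,z$.

To prove this, give each structure an independent, unnormalized, two-level
Ruelle cascade $(\xi_\gamma)$ with parameters $m_1,m_2$. We use two standard
facts \cite[Ch.~2]{pan}. The total mass is positive stable, so its logarithm
has exponential tails. If $X_\gamma$ is a function of independent marks on the
two levels, then $\sum\xi_\gamma e^{X_\gamma}$ has the law of the total mass
multiplied by $(\E_1(\E_2e^{m_2X})^{m_1/m_2})^{1/m_1}$.

For two leaves of one cascade, let $U^{\gamma\gamma'}$ be $U_0,U_1$ or $U_2$,
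according to the depth of their common ancestor. For leaves of different
cascades, let it be the rectangular matrix with entries $1-Lx$. Take
independent centered Gaussian processes $z_i^\gamma\in\mathbb R^\ell$ and
$z_*^\gamma\in\mathbb R$, with covariances $vU^{\gamma\gamma'}$ and
$\frac V2\|U^{\gamma\gamma'}\|^2$. Let $H^0$ be the random part of $H$. Let
$Z_j(t)$ be the sum, over the leaves and allowed configurations of structure
$j$, of $\xi_\gamma$ times the exponential of
$$
\sqrt t\Big(\sum_aH^0(\sigma^a)+z_*^\gamma\Big)
+\sum_{i,a}\big(h+\sqrt{1-t}\,z^\gamma_{i,a}\big)\sigma^a_i
-\frac{tV}4\|R-U_2\|^2 .
$$
The $t$-derivative of the covariance is
$\frac V2\|R'-U^{\gamma\gamma'}\|^2\ge0$, where $R'$ is the matrix of mutual
scalar products of the two configurations. Consider
$\ln\sum_je^{c_j}Z_j(t)^{1/\ell_j}$, with constants $c_j$, as a function of the
exponents. Because $\ell_j\ge1$, its Hessian is the diagonal matrix of its
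gradient minus a matrix with nonnegative entries. In the integration by parts,
the diagonal term is cancelled by the last term of the exponent. Thus its
expectation is nonincreasing in $t$.

At $t=1$, the root part of $z_*^\gamma$ is $\ell_j$ times a common centered
Gaussian, and factors out. The rest multiplies the total mass, in law, by
$\exp\frac V4\sum_lm_l(\|U_l\|^2-\|U_{l-1}\|^2)$. At $t=0$, insert the factor
$\exp(V\vartheta(\phi_{12}-xy))$ when $\ell=2$, and drop the constraint. Then
condition on the common root fields $Y_i^0$ and use the cascade identity. The
total masses at both ends, and the replacement of the sum by a maximum, cost
$O(\ln N)$. Choosing $c_j$ to leave the factor $e^{b_j}$ at $t=1$ proves
(\ref{joint}).

Next we expand $\psi$ in $x$. Suppose for a moment that $m_2$, $m_1$, $n/\ell$
are integers, each dividing the next. Divide $n$ replicas into $\ell$-tuples,
and these into nested blocks of $m_2$ and of $m_1$ tuples. Let $A$ be the matrix
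with zero diagonal and entry $y$ inside a pair. Between two distinct tuples,
let it equal $A_2$, $A_1$ or $A_0$, according as they share a small block, only
a large block, or none. Gaussian integration gives the following identity of
formal series in $x$:
\begin{multline*}
(2\cosh Y)^{-n}\,e^{-vLx\partial_Y^2/2}\,e^{n\psi(Y)-n\beta^2(1-q)^2/4}\\
=\E\big[e^{x\zeta\cdot A}\,\big|\,Y\big]
\exp\Big(-\frac{vq}2x^2|A|^2+\frac{n^2vq}4\big((1-Lx)^2-1\big)\Big).
\end{multline*}
Each coefficient is a polynomial in $n,m_1,m_2,\tanh Y$, so the identity holds
for all values of these parameters. Differentiate at $n=0$ and average over
$Y$. The heat operator replaces $Y$ by $Y^0$. The $x$-derivatives of $\psi$ are
bounded uniformly in $Y$, by Gaussian integration by parts. Therefore
$$
\E\psi(Y^0)=\bar\alpha+\partial_nS_1(xA)\big|_{n=0}+O(x^4).
$$

Call a structure {\em balanced} if the common row sum of $A$ vanishes at $n=0$.
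For such a structure, (\ref{action}) gives
\begin{equation}\label{expansion}
N\,\E\psi(Y^0)=N\bar\alpha-wx^3(\mathcal S+o(1)),\qquad
\mathcal S=\frac{\lambda\theta}2M_2+\frac\lambda6M_3-\frac16\mathcal T,
\end{equation}
where $M_j=-\partial_n\sum_{a,b}A_{ab}^j$ and $\mathcal T=\partial_n\tr A^3$ at
$n=0$. Being balanced means that $M_1=0$. The first order of the formal
identity also gives
$$
\psi(Y)=\ln\cosh Y-\frac{vLx}2\tanh^2Y+{\rm const}+O(x^2).
$$
So two balanced functions $\psi$ differ by a constant plus $O(x^2)$. By
Hoeffding's inequality, the expectation and the maximum in (\ref{joint}) can
then be exchanged at a cost $O(x^2\sqrt{N\ln N})=o(Nx^3)$.

It remains to choose the structures. We first do this at $m_1=0$, where $A_0$
drops out of $M_j$ and $\mathcal T$. In each of the three cases, $M_1=0$.

(a) Take $\ell=1$, $m_2=\lambda$, $A_1=-\theta$ and $A_2=\lambda$. Then
$M_j=\lambda(-\theta)^j+\theta\lambda^j$. Apart from an eigenvalue of order $n$,
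the only nonzero eigenvalue of $A$ is $-\lambda$, with multiplicity $n-n/\lambda$.
Hence $\mathcal T=\lambda^2\theta$ and $\mathcal S=\lambda^2\theta^2/6$.

(b) For $y>\lambda$, write $y=\lambda+(2-\lambda)s$. Take $\ell=2$,
$m_2=\lambda/2$, $A_1=-\theta\mathbf J$ and $A_2=(\lambda+s)\mathbf J$. Then
$$
M_j=\lambda(-\theta)^j+(2-\lambda)(\lambda+s)^j-y^j .
$$
The relevant eigenvalues are $-y$ and $-\lambda(1+s)$, with multiplicities $n/2$
and $n/2-n/\lambda$. Thus $2\mathcal T=\lambda^2(2-\lambda)(1+s)^3-y^3$, and
$$
\mathcal S=\frac{\lambda^2\theta^2}6+\frac{\theta^2(2-\lambda)^2}6\,s^3 .
$$

(c) For $y<-\theta$ and $0\le2s\le-\theta-y$, take $\ell=2$, $m_2=\lambda$ and
$$
A_1=\begin{pmatrix}-\theta-s&y+s\\y+s&-\theta-s\end{pmatrix},\qquad A_2=A_1+I .
$$
Then $M_j=\lambda(-\theta-s)^j+\theta(\lambda-s)^j+(y+s)^j-y^j$. Splitting into
symmetric and antisymmetric vectors gives
$\mathcal T=\lambda^2\theta-3\lambda\theta s+O(s^2)$. Hence
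$$
\mathcal S=\frac{\lambda^2\theta^2}6+\frac\lambda2(y+\theta)^2s+O(s^2).
$$
We fix $s>0$ small, depending only on $\mathcal B$.

For small $m_1>0$, adding a multiple $O(m_1)$ of $\mathbf J$ to both $A_1$ and
$A_2$ restores the balance. It preserves the order of the matrices, and changes
$\mathcal S$ by $O(m_1)$. Apply (\ref{joint}) to structure (a) with $b_j=0$, and
to one structure (b) or (c) for each attainable $y\in\mathcal B$, with
$b_j=cNx^3$. For small $c>0$, independent of $m_1$, these $b_j$ are smaller than
the gains in (b) and (c). Letting $N\to\infty$ and then $m_1\to0$, we get
$$
\E\ln Z+\E\ln\Big(1+e^{cNx^3}
\langle1_{\{\phi_{12}/x\in\mathcal B\}}\rangle^{1/2}\Big)
\le N\bar\alpha-\frac{\lambda^2\theta^2}6wx^3+o(Nx^3).
$$
By (\ref{lower}), the second expectation is $o(Nx^3)$. Markov's inequality
concludes the proof.
\end{proof}

\head{Identification of the limit}

We still assume (\ref{log}), and show that (\ref{upper}) is an equality. By
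(\ref{variance}), it suffices to find pure levels at which $u_1/x$ is close to
$\lambda$.

Fix $0<\varsigma<1$, and let $K=\lceil\varsigma Nx^2\rceil$. Choose levels
$k\in[K,2K)$ and $k'\in[4K,8K)$ which are pure with $p=4$, and use them for the
groups and the subgroups. Let $a,a'$ belong to one subgroup, and let $b$ belong
to another subgroup of the same group $g$. Let $u$ and $u'$ be the values of
$\|\cdot\|^2-1$ at the conditional means $\mu^g$ and $\mu'$ of the group and of
the subgroup of $a$. In $L^4$ we have $\phi_{ab}=u+o(x)$ and
$\phi_{aa'}=u'+o(x)$. Since $(\mu',\mu^g)-1$ is a conditional expectation of
$\phi_{ab}$, it also equals $u+o(x)$. Therefore
\begin{equation}\label{monotone}
u'-u=\|\mu'-\mu^g\|^2+o(x)\ge-o(x).
\end{equation}

At $n_2=n_3=1$, formula (\ref{inside}) holds for $Q_{ab}$ with $u$, and for
$Q_{aa'}$ with $u'$. The terms $d_g$ and $D$ are the same in both. Subtract the
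two equations (\ref{Q}) and use (\ref{source}). For $F$ of degree two, we find
$\nu(F\,\Xi)=o(x^4)$, where
$$
\Xi=\theta(u'-u)(u'+u-2\lambda x)-\gamma_*(k'-k)/w .
$$
Taking for $F$ the same polynomial in $\phi_{aa'}$ and $\phi_{ab}$, we get
$\|\Xi\|_2=o(x^2)$. The last term of $\Xi$ is of order $x^2$, and $u/x$, $u'/x$
are tight. By (\ref{monotone}), both factors in the first term are positive
with probability tending to one. Adding them,
\begin{equation}\label{above}
\nu(u'>\lambda x)\to1 .
\end{equation}

For the opposite bound, we transfer Lemma \ref{range} to the pair $a,a'$. Let
$L(\eta|\sigma)$ be the likelihood of $k'$ observations, and let
$\pi(\eta)=\prod_l\frac12(1+\eta_l\mu_{i_l}/2)$. The event
$\langle L(\eta|\cdot)\rangle<\delta\pi(\eta)$ has probability at most $\delta$.
Off this event, the density of the pair with respect to two ordinary replicas
is at most
$$
\frac1\delta\sum_\eta\frac{L(\eta|\sigma^a)L(\eta|\sigma^{a'})}{\pi(\eta)}
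=\frac1\delta\prod_{l\le k'}\Big(1+
\frac{\dot\sigma^a_{i_l}\dot\sigma^{a'}_{i_l}}{4-\mu_{i_l}^2}\Big).
$$
The average over the drawn sites is at most $\delta^{-1}e^{k'\tilde\phi}$, where
$$
\tilde\phi=\frac1N\sum_i\frac{\dot\sigma^a_i\dot\sigma^{a'}_i}{4-\mu_i^2}.
$$
The terms of $\tilde\phi^2$ have conditional means proportional to
$[\dot\sigma_i\dot\sigma_j]_{k'}^2\ge0$. Hence
$$
\nu(\tilde\phi^2)\le C\,\nu\big((\dot\sigma^a,\dot\sigma^{a'})^2\big)\le Cx^2,
$$
with $C$ independent of $\varsigma$. Take $\mathcal B$ and $c$ as in Lemma
\ref{range}, and distinguish whether $\tilde\phi\le cx/(20\varsigma)$. Letting
$N\to\infty$ and then $\delta\to0$, we obtain
$$
\limsup_N\nu(\phi_{aa'}/x\in\mathcal B)\le C\varsigma^2/c^2 .
$$
This holds for every compact $\mathcal B\subset(\lambda,\infty)$. Moreover,
$\|u'\|_4\le Cx$ uniformly in $\varsigma$, by Lemma \ref{size}. Together with
(\ref{above}), this gives
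$$
\lim_{\varsigma\to0}\limsup_N\nu\big((u'/x-\lambda)^2\big)=0 .
$$
By (\ref{variance}) at level $k'$, and by (\ref{upper}),
$\nu(\phi_{12}^2)/x^2\to\lambda\theta$.

Let $\Phi$ be a limit point of the array $\phi/x$ of ordinary replicas. Moments
converge along the subsequence, by Lemma \ref{size}. Lemma \ref{range} gives
$-\theta\le\Phi_{12}\le\lambda$, and (\ref{L}) gives $\E\Phi_{12}=0$. Since
$$
\E(\lambda-\Phi_{12})(\Phi_{12}+\theta)=\lambda\theta-\E\Phi_{12}^2=0,
$$
the entries of $\Phi$ take only the values $-\theta$ and $\lambda$.

At a pure level $k=o(Nx^2)$, equation (\ref{variance}) now gives
$u_1/x\to\lambda$. Thus $\lambda-\phi_{12}/x=\|\mu^1-\mu^2\|^2/(2x)+o(1)$. By the
triangle inequality, the relation $\Phi_{ab}=\lambda$ defines a partition of the
replicas. Finally, (\ref{L}) says that, for $a\le l$,
$$
l\,\E\big[\Phi_{a,l+1}\,\big|\,(\Phi_{bc})_{b,c\le l}\big]
=\sum_{b\le l,\,b\ne a}\Phi_{ab}.
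$$
So, given the partition of $l$ replicas, the next one joins a given block of
size $s$ with probability $(s-\lambda)/l$. This is the Chinese restaurant rule
with parameters $(\lambda,0)$, which characterizes the partition $\sim$
\cite[Ch.~3 and 4]{pit}. Part (i) is proved under (\ref{log}).

\head{Removing the logarithm}

We use no observations from now on. Let $F$ be a monomial of degree $d$ in the
overlaps, and let $x$ be any scale. Summing (\ref{LL}) at $n=0$ shows that
$\nu(F\sum_ar_a^2)$ and $\nu(Fr^2)$ are $O(x^{d+4})$. The other terms of
(\ref{c1}) which contain a row sum are of the same order, by (\ref{L}). Hence
\begin{equation}\label{step}
\nu^+(F)-\nu(F)=\nu\Big(F\Big[\frac{\rho_0}4D+\frac16\mathcal C_0\Big]\Big)
+O\big(x^{d+3}(x+|\rho_0|)\big).
\end{equation}
Next apply (\ref{Q}) to $F\phi_{ab}$, and sum over $a<b$. Differentiating the
factor $\phi_{ab}$ gives $3\binom n2F$, which vanishes. Row sums are again
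absorbed by (\ref{L}), and $\phi\cdot\nabla F=d\,F$. Therefore
\begin{equation}\label{virial}
\nu\big(F[\rho D+\mathcal C]\big)+2d\,\nu(F)=O(Nx^{d+4}).
\end{equation}

Consider the homogeneous system of part (i). Put $\tau=\rho N^{-2/3}\to\infty$,
$N_0=\lceil\tau^{13}\rceil$ and $t_M=\tau M^{-1/3}$. If $N\le N_0$, then
(\ref{log}) holds. Passing to subsequences, we may thus assume that $N>N_0$.

Keep $v$ fixed. For $h_i>0$, the derivative of $\E(1-T_i^2)^2$ in $h_i$ is
negative and that of $q_i$ is positive, so $\partial\rho_i/\partial h_i<0$. We can
therefore prescribe any small $\rho_i$ by choosing $h_i$ near $h_*$, and
$w_i,w_i'$ are Lipschitz functions of $\rho_i$. Define a new system by
$$
\rho_i=t_{N_0}\quad(i\le N_0),\qquad
\rho_i=\tau\big(i^{2/3}-(i-1)^{2/3}\big)\quad(N_0<i\le N).
$$
These numbers tend to zero uniformly. Let $\nu_M$ now refer to the first
$M\ge N_0$ sites. For them $\rho=Mt_M$, and $t_M$ is a scale. Moreover,
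$$
\rho_{M+1}=\frac{2\rho}{3M}+O(t_M/M),\qquad
|w_{M+1}-w/M|+|w'_{M+1}-w'/M|=O(t_M).
$$
Equations (\ref{step}) and (\ref{virial}) combine into
$$
\nu_{M+1}(F)=\Big(1-\frac d{3M}\Big)\nu_M(F)+O(t_M^{d+4}).
$$
So $t_M^{-d}\nu_M(F)$ changes by $O(t_M^4)$ at each step. Its total change from
$N_0$ to $N$ is $O(\tau^4N_0^{-1/3})=o(1)$.

It remains to restore the original fields, one at a time. The corresponding
changes $t_N-\rho_i$ are bounded by one and sum to zero. We order them so that
their partial sums stay in $[-1,1]$. Then $t_N$ is a scale throughout. Apply
(\ref{step}) to the old and to the new field at site $i$. The replacement changes
$\nu(F)$ by
$$
\frac14(t_N-\rho_i)\,\nu(FD)+O\big(t_N^{d+3}(t_N+\rho_i)\big).
$$
By (\ref{step}) again, $\nu(FD)=O(t_N^{d+2})$ changes by $O(t_N^{d+4})$ whenever a
site is added or removed. Summation by parts, with $\sum_i\rho_i=Nt_N$, bounds
the total change of $t_N^{-d}\nu(F)$ by $O(t_N^2+Nt_N^4)=o(1)$.

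The joint moments of $\phi/t_N$ in the original system thus agree, up to $o(1)$,
with those of $\phi/t_{N_0}$ in the homogeneous system of size $N_0$. In both
systems the denominator is $\rho_1$, and $w_1$ has the same limit. The smaller
system satisfies (\ref{log}), because $\tau^3\gg\ln N_0$. Hence all moments in
(\ref{result}) converge. The limiting array is bounded, so convergence in law
follows, and the proof of the theorem is complete.

\end{document}
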